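\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\dg}{\mathrm{DualGap}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\be}{\mathbf{e}}

\title{Universal Rates for Variational Inequalities\\ from Smoothness and Noise Near One Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone variational inequalities in arbitrary norms, with exact or noisy access to the operator. Existing universal methods converge at rate $O(1/T+\sigma/\sqrt T)$ when the operator is Lipschitz and the noise is at most $\sigma$ throughout the domain. We show that one parameter-free algorithm attains this rate when the operator is Lipschitz \emph{only on a ball around one solution}, and is merely bounded elsewhere. If the sampled operators are monotone, then the noise, too, needs to be small only on that ball. The ball is unknown, the iterates may never enter it, and the bound is non-asymptotic and dimension-free. Locality costs a factor equal to the ratio between the sizes of the domain and of the ball, and we prove that every term of the bound is optimal in the Euclidean case. Without noise, an expansion with quadratic remainder at a single solution already yields the rate $O(1/T)$, and a second algorithm needs nothing but monotonicity outside the ball.
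\end{abstract}

\section{Introduction}
Convex minimization and convex-concave games are both instances of the following problem: given a compact convex set $\K\subset\reals^d$ and a monotone operator $F$, find $x^*\in\K$ with
\begin{equation}\label{eq:vi}
F(x^*)\cdot(x-x^*)\ge 0\qquad\text{for all }x\in\K .
\end{equation}
Let $D$ measure the size of $\K$. After $T$ unbiased evaluations of $F$, the optimal duality gap is known in two regimes \citep{nem04,jnt11}:
\begin{itemize}
\item It is of order $GD/\sqrt T$ if the evaluations are only known to be bounded by $G$.
\item It is of order $LD^2/T+\sigma D/\sqrt T$ if $F$ is $L$-Lipschitz and the variance is at most $\sigma^2$.
\end{itemize}
\citet{bl19} obtained both rates with one algorithm that knows neither $L$ nor $\sigma$, up to logarithms, a term $GD/T$, and factors measuring the error in a guess of $G$.

One of their motivations was that a problem may be smoother or less noisy locally than globally. In their theorems, however, $L$ and $\sigma$ are suprema over $\K$. A single jump of $F$, however far from the solution, brings the guarantee back to order $1/\sqrt T$. One cannot remedy this by waiting for the iterates to reach the region where $F$ is smooth: monotonicity gives no dimension-free rate for the distance to a solution.

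We show that regularity near one solution is nevertheless enough. Here are our results, written for a Euclidean domain and a ball of radius $\rho\le D$ around a solution.
\begin{itemize}
\item Suppose that the smoothness $L$ and the noise level $\sigma$ are controlled only on the ball, and that the sampled operators are monotone and bounded by $G$. An algorithm that knows none of $L,\sigma,G,\rho,T$ has expected gap
\begin{equation}\label{eq:intro}
O\left(\frac D\rho\left(\frac{GD+LD^2}{T}+\frac{\sigma D}{\sqrt T}\right)\right)
\end{equation}
(Theorem~\ref{thm:main}). The same run attains both global rates above, without logarithms.
\item Without noise, this algorithm converges at rate $O(1/T)$ as soon as $F$ has an affine expansion with quadratic remainder at one solution (Theorem~\ref{thm:point}).
\item Without noise, a second algorithm removes $G$ altogether (Theorem~\ref{thm:free}).
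\item The minimum of \eqref{eq:intro} and $GD/\sqrt T$ is the minimax rate, even for randomized algorithms that know all the parameters (Theorem~\ref{thm:lower}).
\end{itemize}
The main tool is an inequality showing that a monotone operator is close, on all of $\K$, to a magnified copy of its restriction to the ball. The error is controlled by the very quantity that a regret-minimizing algorithm makes small.

\paragraph{Related work.}
The logarithmic factor of \citet{bl19} was removed by \citet{en22}. Recently, \citet{crsn26} obtained optimal universal rates in Euclidean spaces for a class that includes all H\"older operators and their sums. These works are the closest to ours. Their continuity and variance conditions are global, and for an operator with a jump their bounds are of order $1/\sqrt T$. Methods for ``locally Lipschitz'' operators \citep{mal20,otl26} need the Lipschitz property near \emph{every} point, which on a compact convex set implies the global one. \citet{mis20} measure the variance only at the solution, for samples that are monotone and globally Lipschitz. Expected cocoercivity \citep{loi21} is also anchored at a solution, but it is required at all points and it excludes bilinear games.

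For convex minimization, adaptivity to the growth of the objective at a minimizer is known \citep{nes04,gri19,ora23}; see \citet{gtd22} for lower bounds and \citet{dg24} for other local measures of complexity. These growth arguments compare function values, which a general operator does not have. The term $GD^2/(\rho T)$ in \eqref{eq:intro} is an analogue of the margin bound for the perceptron \citep{nov62}. We know of no earlier dimension-free $O(1/T)$ bound for monotone operators that are smooth only near a solution.

Our first algorithm is not new in design. It is optimistic dual averaging \citep{rs13,ham21}, with the hint of \citet{pop80} and the step-size used by \citet{en22}. What is new is its guarantee. The last step of the analysis is a self-bounding argument of the kind used by \citet{sst10}.

\section{Gap Functions and Local Smoothness}
This section fixes the setting and defines smoothness near a solution.

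\paragraph{Preliminaries.}
Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and let $\Omega>0$ be the diameter of $\K$. The mirror map $\R:\K\to\reals$ is continuous and $1$-strongly convex, with $\min_\K\R=0$ and $\max_\K\R=D^2$. If $\Psi$ is $\beta\R$ plus an affine function, with $\beta\ge0$, and $u$ minimizes $\Psi$ over $\K$, then
\begin{equation}\label{eq:sc}
\Psi(x)\ge\Psi(u)+\tfrac\beta2\|x-u\|^2\qquad\text{for all }x\in\K .
\end{equation}
In particular $\Omega^2\le8D^2$, so $\Omega\le3D$. The letters $C,c$ denote positive absolute constants. All maps and tie-breaking rules are assumed measurable.

\subsection{Gap functions}
An operator is monotone on a set if $(F(x)-F(y))\cdot(x-y)\ge0$ for all $x,y$ in it. Following \citet{bl19}, we fix a function $\Delta$ on $\K\times\K$ that is convex in its first argument and satisfies $\Delta(x,y)\le F(x)\cdot(x-y)$, and we put $\dg(x)=\sup_{y\in\K}\Delta(x,y)$. This covers suboptimality in convex minimization, the duality gap of a convex-concave game, and the Minty gap, for which $\Delta(x,y)=F(y)\cdot(x-y)$. For nonnegative weights $\alpha_t$ with positive sum, Jensen's inequality gives
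\begin{equation}\label{eq:jensen}
\dg\Big(\frac{\sum_t\alpha_tx_t}{\sum_t\alpha_t}\Big)\le\frac{\max_{y\in\K}\sum_t\alpha_tF(x_t)\cdot(x_t-y)}{\sum_t\alpha_t}.
\end{equation}

\subsection{Smoothness near a solution}
Given a solution $x^*$ of \eqref{eq:vi} and a radius $0<\rho\le2\Omega$, we write
\[
B=\{x:\|x-x^*\|\le\rho\},\qquad \kappa=2\Omega/\rho\ge1,\qquad p(x)=(F(x)-F(x^*))\cdot(x-x^*).
\]
Monotonicity and \eqref{eq:vi} give $0\le p(x)\le F(x)\cdot(x-x^*)$ on $\K$.

\begin{definition}[\textbf{Local smoothness}]\label{def:smooth}
$F$ is $(L,\rho)$-smooth at the solution $x^*$ if it is defined and monotone on $\K\cup B$, and $\|F(a)-F(b)\|_*\le L\|a-b\|$ for all $a,b\in B$.
\end{definition}

The solution may lie on the boundary of $\K$, and $F(x^*)$ need not vanish. The part of $B$ outside $\K$ is never queried, but it cannot be left out of the definition (Proposition~\ref{prop:nec}).

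For example, consider the game $\phi(u,v)=u\cdot Wv+f(u)-h(v)$, with a matrix $W$ and convex piecewise-linear functions $f,h$. If $f$ and $h$ are differentiable at one equilibrium, then Definition~\ref{def:smooth} holds. Here $L$ is determined by $W$, and any $\rho$ below the distance to the nearest kink will do.

\section{Universal Algorithms}
We first give a regret bound for optimistic dual averaging, and then our guarantees for exact evaluations. Complete proofs of all statements are in the appendix.

\subsection{Optimistic dual averaging}

\begin{algorithm}[ht]
\caption{Universal optimistic dual averaging}\label{alg:one}
\begin{algorithmic}
\STATE Let $x_0=\argmin_\K\R$ and $V_0=0$. Query $x_0$ and receive $g_0$.
\FOR{$t=1,\dots,T$}
\STATE Choose $x_t\in\argmin_{x\in\K}\big\{\big(g_{t-1}+\sum_{s=1}^{t-1}g_s\big)\cdot x+\frac{V_{t-1}}{D}\R(x)\big\}$.
\STATE Query $x_t$, receive $g_t$, and set $V_t=(V_{t-1}^2+\|g_t-g_{t-1}\|_*^2)^{1/2}$.
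\ENDFOR
\STATE \textbf{Output:} $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.
\end{algorithmic}
\end{algorithm}

Write $\regret=\max_{y\in\K}\sum_{t=1}^Tg_t\cdot(x_t-y)$. We use the following form of the usual adaptive regret bound.

\begin{lemma}\label{lem:regret}
For arbitrary vectors $g_0,\dots,g_T$ and every $L\ge0$, Algorithm~\ref{alg:one} satisfies
\[
\regret\le54LD^2+9D\Big(\sum_{t=1}^T\big(\|g_t-g_{t-1}\|_*-L\|x_t-x_{t-1}\|\big)_+^2\Big)^{1/2}.
\]
\end{lemma}

\subsection{From a ball to the whole domain}

\paragraph{Intuition.}
Shrink $\K$ towards $x^*$ until it fits well inside $B$, read $F$ there, and magnify the result:
\begin{equation}\label{eq:H}
z(x)=x^*+\frac{x-x^*}{\kappa},\qquad H(x)=F(x^*)+\kappa\big(F(z(x))-F(x^*)\big).
\end{equation}
Under Definition~\ref{def:smooth}, $H$ is $L$-Lipschitz on all of $\K$. The next lemma shows that $F(x)$ can be far from $H(x)$ only if $p(x)$ is large. Thus each answer either resembles that of a smooth operator, or separates the query from $x^*$ with a large margin. A small regret limits the number of answers of the second kind.

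\begin{lemma}\label{lem:transfer}
Let $A$ be any monotone operator on $\K\cup B$. For $x\in\K$ and $\|h\|\le\rho/2$,
\begin{equation}\label{eq:three}
(A(x)-A(x^*))\cdot h\le(A(x)-A(x^*))\cdot(x-x^*)+\kappa\big(A(z(x)+h)-A(x^*)\big)\cdot h .
\end{equation}
In particular, if $F$ is $(L,\rho)$-smooth at $x^*$, then
\begin{equation}\label{eq:transfer}
\|F(x)-H(x)\|_*\le\frac{p(x)}s+\kappa Ls\qquad\text{for all }x\in\K,\ 0<s\le\rho/2 .
\end{equation}
\end{lemma}

\paragraph{Guarantees.}
In this section $g_t=F(x_t)$.

\begin{theorem}\label{thm:smooth}
Let $F$ be $(L,\rho)$-smooth at a solution, with $\|F\|_*\le G$ on $\K$. For every $T\ge1$, Algorithm~\ref{alg:one} satisfies
\[
\dg(\bar x_T)\le C\,\frac{(L\Omega+G)D^2}{\rho T}.
\]
\end{theorem}

The next result even allows discontinuities that accumulate at the solution.

\begin{theorem}\label{thm:point}
Let $\rho\le\Omega$, and let $F$ be monotone on $\K\cup B$ with $\|F\|_*\le G$ on $\K$. Suppose that some matrix $J$ satisfies
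\[
\|Jh\|_*\le L\|h\|\quad\text{and}\quad\|F(x^*+h)-F(x^*)-Jh\|_*\le M\|h\|^2\qquad\text{for }\|h\|\le\rho .
\]
For every $T\ge1$, Algorithm~\ref{alg:one} satisfies
\[
\dg(\bar x_T)\le C\Big(M\Omega+\frac{L\Omega+G}{\rho}\Big)\frac{D^2}T .
\]
\end{theorem}

\paragraph{Removing the global bound.}
The only non-local property of $F$ in the bound of Theorem~\ref{thm:smooth} is $G$. Algorithm~\ref{alg:two} eliminates it by giving little weight to surprising answers, as normalized subgradient methods do \citep{nes04}. It makes one oracle call per round.

\begin{algorithm}[ht]
\caption{Normalized optimistic dual averaging}\label{alg:two}
\begin{algorithmic}
\STATE Let $r=2D/\sqrt T$, $\Psi_1=\R$ and $m=0$.
\FOR{$t=1,\dots,T$}
\STATE Let $Q_t=\{x\in\K:\Psi_t(x)\le\min_\K\Psi_t+r^2\}$ and choose $x_t\in\argmin_{x\in Q_t}m\cdot x$.
\STATE Set $g_t=F(x_t)$ and $e_t=\min\{\|g_t-m\|_*,\|g_t\|_*\}$.
\STATE Write $u_t(\alpha)=\argmin_{x\in\K}\{\Psi_t(x)+\alpha g_t\cdot x\}$.
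\STATE Set $\alpha_t=\sup\{\alpha\ge0:\ 12\alpha e_t\le r,\ u_t(\alpha)\in Q_t\}$. If $\alpha_t=\infty$, stop and output $x_t$.
\STATE Set $\Psi_{t+1}(x)=\Psi_t(x)+\alpha_tg_t\cdot(x-x_t)$. If $12\alpha_te_t=r$, set $m=g_t$.
\ENDFOR
\STATE \textbf{Output:} $\sum_t\alpha_tx_t/\sum_t\alpha_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Let $F$ be $(L,\rho)$-smooth at a solution $x^*$, with $L>0$, and put $\mu=\log_2\big(2+\frac{\|F(x^*)\|_*}{L\Omega}\big)$. If $T\ge C\mu^2D^2/\rho^2$, then the output $\hat x$ of Algorithm~\ref{alg:two} satisfies
\[
\dg(\hat x)\le C\,\frac{L\Omega D^2}{\rho T}.
\]
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:smooth}}
Put $\Lambda=2(L\Omega+G)/\rho$. A suitable choice of $s$ in \eqref{eq:transfer} gives $\|F(x)-H(x)\|_*^2\le4\Lambda p(x)$. Since $H$ is $L$-Lipschitz, Lemma~\ref{lem:regret} then yields
\[
\sum_{t=1}^Tp(x_t)\le\regret\le C\Lambda D^2+CD\Big(\Lambda\sum_{t=1}^Tp(x_t)\Big)^{1/2}.
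\]
Hence both the sum and the regret are $O(\Lambda D^2)$, and \eqref{eq:jensen} applies.

\section{Stochastic Setting}
We now run Algorithm~\ref{alg:one}, unchanged, with noisy answers.

\paragraph{Setting.}
A query at $x$ returns a vector $\tF(x)$ with mean $F(x)$, and each call uses fresh randomness. We first record that the known global rates are retained.

\begin{theorem}\label{thm:global}
Suppose that $\|F(x)-F(y)\|_*\le L\|x-y\|+\sigma$ and $\E\|\tF(x)-F(x)\|_*^2\le\sigma^2$ for all $x,y\in\K$. Then $\E\,\dg(\bar x_T)\le C(LD^2/T+\sigma D/\sqrt T)$. If instead $\E\|\tF(x)\|_*^2\le G^2$ on $\K$, then $\E\,\dg(\bar x_T)\le CGD/\sqrt T$.
\end{theorem}

For the local result we allow two kinds of noise. The first comes from sampling a monotone operator, as when one samples a convex loss or a convex-concave payoff. The second is arbitrary.

\begin{definition}[\textbf{Locally regular oracle}]\label{def:noise}
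The oracle is locally regular at the solution $x^*$, with parameters $(L,\sigma,\rho,G,\sigma_0)$, if $\tF(x)=A(x)+\zeta(x)$ where:
\begin{itemize}
\item[(i)] $A$ is a random operator that is almost surely monotone on $\K\cup B$, and on $\K$ it satisfies $\E A=F$ and $\|A\|_*\le G$;
\item[(ii)] for each $a\in B\cap\K$ there is a random variable $N(a)\ge0$ with $\E N(a)^2\le\sigma^2$ such that, almost surely,
\[
\|A(b)-F(a)\|_*\le L\|b-a\|+N(a)\qquad\text{for all }b\in B;
\]
\item[(iii)] $\E\zeta(x)=0$ and $\E\|\zeta(x)\|_*^2\le\sigma_0^2$ on $\K$.
\end{itemize}
\end{definition}

Condition (ii) involves only the ball. It holds, for instance, if the samples are $L$-Lipschitz on $B$ and have variance at most $\sigma^2$ there. Any unbiased oracle with variance $\sigma_0^2$ for an operator as in Theorem~\ref{thm:smooth} is also covered, with $A=F$ and $\sigma=0$. Here is our main result.

\begin{theorem}\label{thm:main}
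For a locally regular oracle and every $T\ge1$, Algorithm~\ref{alg:one} satisfies
\[
\E\,\dg(\bar x_T)\le C\left(\frac{(L\Omega+G)D^2}{\rho T}+\Big(\frac\Omega\rho\,\sigma+\sigma_0\Big)\frac D{\sqrt T}\right).
\]
\end{theorem}

The algorithm uses none of the parameters, so the bound holds for the best solution, radius and decomposition. It also covers local H\"older continuity. Let $A=F$, with $\|F(a)-F(b)\|_*\le L_\nu\|a-b\|^\nu$ on $B$ for some $\nu\in[0,1]$. For $s=D/\sqrt T$, condition (ii) holds with $L=L_\nu s^{\nu-1}$ and $\sigma=L_\nu s^\nu$. The terms involving $L$ and $\sigma$ then both equal $(\Omega/\rho)L_\nu(D/\sqrt T)^{1+\nu}$.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
We apply \eqref{eq:three} to each sample $A$, while keeping the deterministic map $H$ of \eqref{eq:H}. In this way $p(x)$ controls the noise outside $B$ as well as the non-smoothness. We conclude with the following proposition, which underlies all our results on Algorithm~\ref{alg:one}.

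\begin{proposition}\label{prop:master}
Suppose that a deterministic map $H:\K\to\reals^d$ and numbers $L,\Lambda,\tau\ge0$ satisfy, for all $x,y\in\K$,
\[
\|H(x)-H(y)\|_*\le L\|x-y\|+\tau,\qquad\big(\E\|\tF(x)-H(x)\|_*^2\big)^{1/2}\le2\sqrt{\Lambda p(x)}+\tau .
\]
Then $\E\,\dg(\bar x_T)\le C\big((L+\Lambda)D^2/T+\tau D/\sqrt T\big)$. If $\Lambda=0$, no solution $x^*$ is needed.
\end{proposition}

\section{Lower Bounds}
Let $S=\{u\in\reals_+^d:\|u\|_2\le1\}$ and $\K=S^3$, with the Euclidean norm and $\R=\frac12\|\cdot\|_2^2$. Then $D$ and $\Omega$ are absolute constants, and other sizes follow by scaling. An algorithm may be randomized and may know all the parameters. It makes $T$ queries in $\K$ and returns $\hat x\in\K$.

\begin{theorem}\label{thm:lower}
Let $T\ge1$, $0<\rho\le1/8$ and $L,G,\sigma\ge0$. For each item below there is a dimension $d$ such that every algorithm has the stated expected duality gap on some convex-concave game on $\K$ with $F(x^*)=0$ and $\|F\|_2\le G$ on $\K$.
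\begin{itemize}
\item[(a)] The oracle is locally regular with parameters $(L,\sigma,\rho,G,0)$, and
\[
\E\,\dg(\hat x)\ge c\min\Big\{\frac G{\sqrt T},\ \frac{L+G}{\rho T}+\frac\sigma{\rho\sqrt T}\Big\}.
\]
\item[(b)] The oracle is exact, $F$ is $(L,\rho)$-smooth at $x^*$, and $\E\,\dg(\hat x)\ge c\min\{G/\sqrt T,\,L/(\rho T)\}$.
\item[(c)] Provided that $T+1\le1/(4\rho^2)$: the oracle is exact, $F$ is $(0,\rho)$-smooth at $x^*$, and $\E\,\dg(\hat x)\ge cG/\sqrt T$.
\end{itemize}
\end{theorem}

Part (a) matches Theorems~\ref{thm:global} and~\ref{thm:main}; the remaining term $\sigma_0D/\sqrt T$ is the classical statistical one. Parts (b) and (c), with $G$ arbitrarily large, match Theorem~\ref{thm:free}. Thus, in the Euclidean case with an exact oracle, $F(x^*)=0$ and no global bound on $F$, the dimension-free complexity of reaching gap $\epsilon$ is
\[
\Theta\Big(\frac{D^2}{\rho^2}+\frac{LD^3}{\rho\,\epsilon}\Big).
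\]

Finally, we can drop neither the part of $B$ outside $\K$ nor the monotonicity of the samples.

\begin{proposition}\label{prop:nec}
Fix $T$ and $G$. Under either promise below, there is a Euclidean domain with $D\le1$ on which every algorithm has expected suboptimality at least $cG/\sqrt T$, for some convex function whose unbiased subgradient oracle is bounded by $G$.
\begin{itemize}
\item[(a)] The oracle is exact, and $F=0$ on $B\cap\K$, with $\rho=1/2$.
\item[(b)] The oracle is exact on $B$, with $\rho=1/4$, and $F$ is globally $(2G/\sqrt T)$-Lipschitz.
\end{itemize}
\end{proposition}

\section{Conclusion}
The fast rate for monotone variational inequalities requires regularity near one solution only, and a universal algorithm attains it without locating that solution. Our lower bounds are Euclidean and high-dimensional. We leave three questions open: (a) whether the factor $\mu^2$ in Theorem~\ref{thm:free} is needed; (b) whether $G$ can be removed by a noise-adaptive method when $A=F$ and $\sigma_0>0$; and (c) what remains true when the solution lies on a kink of simple structure.

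\appendix
\paragraph{Contents of the appendix.}
Appendix~\ref{app:det} treats exact oracles, Appendix~\ref{app:sto} noisy oracles, and Appendix~\ref{app:low} the lower bounds. Appendix~\ref{app:reg} proves Lemma~\ref{lem:regret}. That lemma is the only earlier result used in the proof of Proposition~\ref{prop:master}, so we may invoke the proposition from the start.

\section{Proofs for Exact Oracles}\label{app:det}

\subsection{Proof of Lemma~\ref{lem:transfer}}
After a translation and the subtraction of a constant from $A$, we may assume $x^*=0$ and $A(0)=0$. Let $b=x/\kappa+h$. Then $b\in B$ and
\[
x-b=(1-1/\kappa)x-h=(\kappa-1)b-\kappa h .
\]
Monotonicity for the pair $(x,b)$, and then for the pair $(b,0)$, gives
\[
(1-1/\kappa)A(x)\cdot x-A(x)\cdot h\ \ge\ A(b)\cdot\big((\kappa-1)b-\kappa h\big)\ \ge\ -\kappa A(b)\cdot h .
\]
Since $A(x)\cdot x\ge0$, this proves \eqref{eq:three}. For $A=F$ and $z=z(x)$, inequality \eqref{eq:three} reads
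\[
(F(x)-H(x))\cdot h\le p(x)+\kappa(F(z+h)-F(z))\cdot h\le p(x)+\kappa L\|h\|^2 .
\]
Maximizing over $\|h\|=s$ gives \eqref{eq:transfer}. \qed

\subsection{Proofs of Theorems~\ref{thm:smooth} and~\ref{thm:point}}
We use an elementary fact. For $p,\Lambda\ge0$ and $s_0>0$,
\begin{equation}\label{eq:scalar}
\text{if }0\le X\le2\Lambda s_0\text{ and }X\le\frac ps+\Lambda s\text{ for all }s\in(0,s_0],\text{ then }X^2\le4\Lambda p .
\end{equation}
Indeed, when $X>0$ we can take $s=X/(2\Lambda)$.

\paragraph{Theorem~\ref{thm:smooth}.}
Let $\Lambda=2(L\Omega+G)/\rho\ge\kappa L\ge L$ and $X=\|F(x)-H(x)\|_*$. Since $H(x^*)=F(x^*)$, we have $X\le2G+L\Omega\le\Lambda\rho$. By \eqref{eq:transfer} and \eqref{eq:scalar}, $X^2\le4\Lambda p(x)$. Apply Proposition~\ref{prop:master} with $\tau=0$. \qed

\paragraph{Theorem~\ref{thm:point}.}
Translate so that $x^*=0$, and write $\bar F=F-F(0)$. This time take $H(x)=F(0)-J^\top x$. It is $L$-Lipschitz, because $J^\top x\cdot h=Jh\cdot x\le L\|h\|\|x\|$. For $x\in\K$ and $\|h\|=s\le\rho$ we have $\|x-h\|\le2\Omega$, so
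\[
\bar F(x)\cdot(x-h)\ge\bar F(h)\cdot(x-h)\ge Jh\cdot x-(L+2M\Omega)s^2 .
\]
Equivalently, $(F(x)-H(x))\cdot h\le p(x)+(L+2M\Omega)s^2$. Put $\Lambda=2M\Omega+(L\Omega+G)/\rho\ge L+2M\Omega$. Then $X=\|F(x)-H(x)\|_*\le2G+L\Omega\le2\Lambda\rho$, and \eqref{eq:scalar} with $s_0=\rho$ gives $X^2\le4\Lambda p(x)$. Apply Proposition~\ref{prop:master} with $\tau=0$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}
Put $c_0=2000$ and $\omega=\rho/(2r)$. We assume $T\ge(4c_0\mu D/\rho)^2$, that is, $\omega\ge c_0\mu$. Since $\rho\le6D$, we also have $\omega\le\frac32\sqrt T$, and hence $T\ge10^6$.

\paragraph{Bounding the weighted regret.}
By \eqref{eq:sc}, $Q_t$ lies within distance $\sqrt2\,r$ of the minimizer of $\Psi_t$. Its diameter is therefore at most $3r$. By the choice of $x_t$,
\begin{equation}\label{eq:level}
g_t\cdot(y-x_t)\ge-e_t\|y-x_t\|\ge-3re_t\qquad\text{for }y\in Q_t .
\end{equation}
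If $\alpha_t=\infty$, then $e_t=0$ and $g_t\cdot u_t(\alpha)\ge g_t\cdot x_t$ for arbitrarily large $\alpha$. As $\alpha\to\infty$, the left side tends to $\min_{y\in\K}g_t\cdot y$. So $x_t$ solves \eqref{eq:vi} and $\dg(x_t)\le0$. Assume from now on that this never happens.

Call round $t$ \emph{full} if $12\alpha_te_t=r$, and \emph{short} otherwise. The map $u_t(\cdot)$ is continuous. Thus $u_t(\alpha_t)\in Q_t$, and in a short round $\Psi_t(u_t(\alpha_t))=\min\Psi_t+r^2$. The point $u_t(\alpha_t)$ minimizes $\Psi_{t+1}$, so $\|x_{t+1}-x_t\|\le5r$, and \eqref{eq:level} gives
\[
\min\Psi_{t+1}\ge\min\Psi_t+r^2\,\mathbf 1\{t\text{ is short}\}-r^2/4 .
\]
Summing over $t$, and using $Tr^2/4=D^2$, we obtain
\begin{equation}\label{eq:weighted}
\sum_{t=1}^T\alpha_tg_t\cdot(x_t-y)+r^2\,\#\{\text{short rounds}\}\le2D^2\qquad\text{for all }y\in\K .
\end{equation}
Taking $y=x^*$ shows that $\sum_t\alpha_tp(x_t)\le2D^2$ and that at least $T/2$ rounds are full. It remains to bound $\sum_t\alpha_t$ from below.

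\paragraph{Rescaling.}
Let $t_1<t_2<\cdots$ be the full rounds. With $H$ as in \eqref{eq:H}, define
\[
w_j=\frac{\|g_{t_j}-H(x_{t_j})\|_*}{\kappa Lr},\qquad\epsilon_j=\frac{e_{t_j}}{\kappa Lr},\qquad\pi_j=\frac{p(x_{t_j})}{re_{t_j}},\qquad k_j=5(t_j-t_{j-1})\quad(j\ge2).
\]
Then $\sum_j\pi_j\le24D^2/r^2=6T$ and $\sum_jk_j\le5T$. Note that $\kappa Lr=L\Omega/\omega$ and that $\|H\|_*\le2^\mu L\Omega$ on $\K$. Put $\Gamma=2^\mu\omega$. In round $t_j$ with $j\ge2$ we have $m=g_{t_{j-1}}$. The definition of $e_t$ and inequality \eqref{eq:transfer} with $s=\lambda r$ now give
\begin{equation}\label{eq:scaled}
\epsilon_j\le w_j+\min\{w_{j-1}+k_j,\ \Gamma\}\quad(j\ge2),\qquad w_j\le\frac{\pi_j\epsilon_j}\lambda+\lambda\quad(0<\lambda\le\omega).
\end{equation}

\paragraph{Counting large errors.}
Call $j$ \emph{large} if $w_j>c_0$. Call a large index a \emph{leader} if $j=1$ or $w_j\ge\min\{w_{j-1}/2,\Gamma\}$. Any other large index has $w_{j-1}>2w_j$ and $w_j<\Gamma$. The large indices therefore split into runs of consecutive indices, each consisting of one leader followed by non-leaders.

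Let $n_j$ be the length of the run led by $j$. Then $w_j>2^{n_j-1}c_0\ge n_jc_0$. If $n_j\ge2$, then also $\Gamma>w_{j+1}>2^{n_j-2}c_0$. In all cases $n_j\le2+\mu+\log_2(\omega/c_0)\le4\omega/c_0$, where we used $\omega/c_0\ge\mu\ge1$. Hence
\[
n_j\le\frac2{c_0}\min\{w_j,2\omega\}.
\]
Consider a leader $j\ge2$. If $w_j>k_j$, the first part of \eqref{eq:scaled} gives $\epsilon_j\le4w_j$. The second part, with $\lambda=\frac12\min\{w_j,2\omega\}$, then gives $\lambda\le8\pi_j$. So every leader $j\ge2$ satisfies $\min\{w_j,2\omega\}\le16\pi_j+k_j$. The number of large indices is thus at most
\[
\frac{4\omega}{c_0}+\frac2{c_0}(96T+5T)\le\frac{208T}{c_0}.
\]

\paragraph{Conclusion.}
At most $5T/c_0$ indices have $k_j>c_0$. Therefore at least $T/2-1-421T/c_0\ge T/4$ indices $j\ge2$ have $w_j,w_{j-1},k_j\le c_0$. For each of them $\epsilon_j\le3c_0$, so $\alpha_{t_j}=1/(12\kappa L\epsilon_j)\ge1/(36c_0\kappa L)$. By \eqref{eq:jensen} and \eqref{eq:weighted}, $\dg(\hat x)\le288c_0\kappa LD^2/T$. \qed

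\section{Proofs for Noisy Oracles}\label{app:sto}

\subsection{Proof of Proposition~\ref{prop:master}}
If $\Lambda=0$, every term containing $\Lambda$ below is read as zero, and the bounds on $p$ and $P$ are not needed.

\paragraph{A uniform bound.}
Fix $x\in\K$ and let $u=2\sqrt{\Lambda p(x)}$. Jensen's inequality gives $\|F(x)-H(x)\|_*\le u+\tau$ and $\|F(x^*)-H(x^*)\|_*\le\tau$. Hence
\[
u^2\le4\Lambda\Omega\|F(x)-F(x^*)\|_*\le4\Lambda\Omega(u+L\Omega+3\tau),
\]
which implies $u\le4\Lambda\Omega+L\Omega+3\tau$. In particular, $p$ is bounded.

\paragraph{Bounding the regret.}
Let $w_t=\|g_t-H(x_t)\|_*$, $P=\E\sum_{t=1}^Tp(x_t)$ and $W=(\E\sum_{t=1}^Tw_t^2)^{1/2}$. By conditioning on the past and using Minkowski's inequality,
\[
W\le2\sqrt{\Lambda P}+\tau\sqrt T,\qquad(\E w_0^2)^{1/2}\le12\Lambda D+3LD+4\tau .
\]
Moreover $\|g_t-g_{t-1}\|_*-L\|x_t-x_{t-1}\|\le w_t+w_{t-1}+\tau$. Lemma~\ref{lem:regret} therefore gives
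\[
\E\,\regret\le54LD^2+9D\big(2W+(\E w_0^2)^{1/2}+\tau\sqrt T\big)\le Q+36D\sqrt{\Lambda P},
\]
where $Q=81LD^2+108\Lambda D^2+63\tau D\sqrt T$. By unbiasedness,
\[
P\le\E\sum_{t=1}^Tg_t\cdot(x_t-x^*)\le\E\,\regret\le Q+\frac P2+648\Lambda D^2\le7Q+\frac P2 .
\]
Thus $P\le14Q$ and $D\sqrt{\Lambda P}\le Q/2$. It follows that $\E\,\regret\le19Q$ and $DW\le2Q$.

\paragraph{Bounding the noise.}
Let $\xi_t=F(x_t)-g_t$ for $t\ge1$, and $\xi_0=0$. Since $\|\xi_t\|_*\le w_t+\E[w_t\mid\text{past}]$, we have $\E\sum_t\|\xi_t\|_*^2\le4W^2$. We use auxiliary iterates, as in \citet{jnt11}. Let $v_t$ be the iterates of Algorithm~\ref{alg:one} when it is fed $\xi_0,\xi_1,\dots$. Both $x_t$ and $v_t$ are determined before $g_t$ is drawn, so $\E\,\xi_t\cdot(x_t-v_t)=0$. Lemma~\ref{lem:regret} with $L=0$ gives
\[
\E\max_{y\in\K}\sum_{t=1}^T\xi_t\cdot(x_t-y)=\E\max_{y\in\K}\sum_{t=1}^T\xi_t\cdot(v_t-y)\le18D\Big(\E\sum_{t=1}^T\|\xi_t\|_*^2\Big)^{1/2}\le72Q .
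\]
Since $F(x_t)=g_t+\xi_t$, inequality \eqref{eq:jensen} yields $\E\,\dg(\bar x_T)\le91Q/T$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}
Use Proposition~\ref{prop:master} with $\Lambda=0$. For the first claim take $H=F$ and $\tau=\sigma$. For the second take $H=0$, $L=0$ and $\tau=G$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Take $H$ from \eqref{eq:H} and $\Lambda=2(L\Omega+G)/\rho$. Taking expectations in condition (ii) gives $\|F(a)-F(b)\|_*\le L\|a-b\|+\sigma$ on $B\cap\K$. Since $z(\cdot)$ maps $\K$ into $B\cap\K$,
\[
\|H(x)-H(y)\|_*\le L\|x-y\|+\kappa\sigma\qquad\text{for }x,y\in\K .
\]
Fix $x\in\K$, and write $z=z(x)$ and $p_A=(A(x)-A(x^*))\cdot(x-x^*)$. Then $p_A\ge0$ and $\E p_A=p(x)$. Almost surely, for all $h$ with $\|h\|=s\le\rho/2$, inequality \eqref{eq:three} and condition (ii) give
\begin{align*}
(A(x)-H(x))\cdot h&\le p_A+\kappa\big(A(z+h)-F(z)\big)\cdot h-(\kappa-1)\big(A(x^*)-F(x^*)\big)\cdot h\\
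&\le p_A+\kappa Ls^2+\kappa\big(N(z)+N(x^*)\big)s .
\end{align*}
We also have $\|A(x)-H(x)\|_*\le2G+L\Omega+\kappa\sigma$, because $H(x^*)=F(x^*)$. Consequently
\[
X=\Big(\|A(x)-H(x)\|_*-\kappa\big(N(z)+N(x^*)+\sigma\big)\Big)_+
\]
satisfies $X\le\Lambda\rho$, and $X\le p_A/s+\Lambda s$ for $0<s\le\rho/2$. By \eqref{eq:scalar}, $X^2\le4\Lambda p_A$. Minkowski's inequality now gives
\[
\big(\E\|\tF(x)-H(x)\|_*^2\big)^{1/2}\le2\sqrt{\Lambda p(x)}+3\kappa\sigma+\sigma_0 .
\]
Apply Proposition~\ref{prop:master} with $\tau=3\kappa\sigma+\sigma_0$, noting that $L\le\Lambda$. \qed

\section{Proofs of the Lower Bounds}\label{app:low}
We use the maximum of coordinates of \citet{ny83}, and we hide the relevant directions at random, as in \citet{ws16}. The factor $1/\rho$ comes from multiplying the objective by a weight that is of order $\rho$ near the solution and is constant wherever the algorithm looks.

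\subsection{Hidden coordinates}
Given $n$, put $\gamma=1/(4\sqrt n)$ and $\theta=\gamma/(4n)$. Let $d=nm$, for an integer $m\ge4(T+1)(n+2)/\theta^2$, and split $\{1,\dots,d\}$ into $n$ blocks of size $m$. Draw $i_\ell$ uniformly from block $\ell$, and $j,k$ uniformly from $\{1,\dots,d\}$, all independently. For $x=(u,y,v)$ write
\[
U_\ell=u_{i_\ell},\qquad Y=y_j,\qquad Z=v_k .
\]
The point $x^*\in\K$ has $U_\ell=4\gamma$ for all $\ell$ and $Y=Z=1$. Its other coordinates are zero.

In each construction below, a call \emph{discloses} at most one index $i_\ell$. The number $\ell$ depends only on the time and on the randomness of the oracle. The indices $j,k$ are never disclosed. A query or output is \emph{blind} if those of $U_1,\dots,U_n,Y,Z$ whose indices were not disclosed by earlier calls are all at most $\theta$.

\begin{lemma}\label{lem:blind}
Suppose that the answer to a blind query is given by a formula involving only the query, the randomness of the oracle, and the indices disclosed up to and including that call. Then, with probability at least $3/4$, all queries and the output are blind.
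\end{lemma}
\begin{proof}
Fix the randomness of the algorithm and of the oracle, and consider the run in which every query is answered by the formula. In this run each point is independent of the indices not yet disclosed. A vector of $S$ has at most $\theta^{-2}$ coordinates above $\theta$. So some point fails to be blind with probability at most $(T+1)(n+2)/(\theta^2m)\le1/4$. If all points are blind, then by induction this run coincides with the true one.
\end{proof}

We bound the gap on average over the hidden indices. Some fixed choice of them then gives the same bound.

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{The games.}
Let $f(u,y)\ge0$ be a convex, $\beta_f$-Lipschitz, possibly random function that vanishes at $x^*$. The pair $(u,y)$ minimizes and $v$ maximizes the expectation of
\[
\phi(u,y,v)=\lambda(Z)f(u,y),\qquad\lambda(Z)=\min\{1/2,\ 1+\rho-Z\}.
\]
On the half-space $Z\le1+\rho$, which contains $\K\cup B$, the weight $\lambda$ is nonnegative and concave. Hence $\phi$ is convex-concave there, and
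\[
A(x)=\big(\lambda(Z)\nabla f(u,y),\ -\lambda'(Z)f(u,y)\,\be_k\big)
\]
is monotone. Here $\be_k$ is a coordinate vector, $\lambda'$ is a supergradient, and $\nabla f$ is a subgradient, taken to be $0$ wherever $f=0$. The oracle returns $A(x)$. We have $A(x^*)=0$, and the duality gap at $x$ equals $\frac12\E f(u,y)$.

At a blind point, $\lambda=1/2$ and $\lambda'=0$. On $\K$ we have $f\le2\beta_f$. On $B$ we have $f\le\beta_f\rho$ and $\lambda=1+\rho-Z\in[0,2\rho]$. Therefore
\begin{equation}\label{eq:sizes}
\|A\|_2\le3\beta_f\ \text{ on }\K,\qquad\|A\|_2\le3\beta_f\rho\ \text{ on }B .
\end{equation}

\paragraph{Part (b).}
Take $n=T+1$, $a_\ell=\gamma(1-\frac\ell{2n})$, $\beta=\min\{G/5,\,L\gamma/(8\rho)\}$ and $f=\beta\max\{f_0,f_1\}$, where
\[
f_0=\max_{\ell\le n}(a_\ell-U_\ell),\qquad f_1=\max_{w\in\reals_+^n,\ \|w\|_2\le1}\Big\{\sum_{\ell=1}^nw_\ell\big(4\gamma(Y-\tfrac12)-U_\ell\big)-\frac\gamma2\|w\|_2^2\Big\}.
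\]
Where $f_0>f_1$, the subgradient is that of the first maximizing piece of $f_0$. Elsewhere it is the gradient of $f_1$. The linear map $(U,Y)\mapsto4\gamma Y\mathbf 1-U$ has norm at most $\sqrt2$. Thus $f_1$ is nonnegative, convex and $\sqrt2$-Lipschitz, and its gradient is $(2/\gamma)$-Lipschitz. At $x^*$ we have $f_0<0=f_1$. By \eqref{eq:sizes}, $\|A\|_2\le G$ on $\K$.

On $B$ we have $Y\ge7/8$. Taking for $w$ the $\ell$-th coordinate vector gives $f_1\ge\gamma-U_\ell>a_\ell-U_\ell$. So $f=\beta f_1$ on $B$, where $\nabla f$ is Lipschitz with constant $L'=2\beta/\gamma$ and has norm at most $L'\rho$. Hence $A=((1+\rho-Z)\nabla f,\,f\be_k)$ is Lipschitz on $B$ with constant $2\rho L'+\rho L'+\rho L'\le L$.

Let call $t$ disclose $i_t$. At a blind query, $f_1=0$, because $Y\le1/2$ and $U\ge0$. Also, for $\ell>t$,
\[
a_\ell-U_\ell\le a_t-2\theta<a_t-U_t .
\]
The answer is therefore determined by the first $t$ pieces of $f_0$, and Lemma~\ref{lem:blind} applies. A blind output has $U_n\le\gamma/4$, so its gap is at least $\beta\gamma/8$. The expected gap is at least $3\beta\gamma/32\ge c\min\{G/\sqrt T,L/(\rho T)\}$.

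\paragraph{Part (c).}
Keep $n=T+1$ and take $f=(G/3)\max\{f_0,0\}$. The hypothesis says that $\rho\le2\gamma$. Hence $U_\ell\ge2\gamma$ on $B$, and $A=0$ there. The argument for (b) gives an expected gap of at least $G\gamma/32$.

\paragraph{Part (a).}
Let $n\le4T$ and $q=n/(4T)$. Each call draws $\ell$ uniformly from $\{1,\dots,n\}$ and an independent Bernoulli variable $b$ of mean $q$. It uses
\[
f=\beta\,b\,(\gamma-U_\ell)_+ ,
\]
and it discloses $i_\ell$ if $b=1$. Lemma~\ref{lem:blind} applies. By Markov's inequality, at most $n/2$ indices are disclosed with probability at least $1/2$. So with probability at least $1/4$, the output has $U_\ell\le\theta\le\gamma/2$ for at least half of the values of $\ell$. Its gap is then at least $\beta q\gamma/8$. Thus
\[
\E\,\dg(\hat x)\ge\frac{\beta\sqrt n}{512\,T}.
\]
We make two choices of $(n,\beta)$.
\begin{itemize}
\item Take $n=\min\{4T,\lfloor1/(4\rho^2)\rfloor\}$ and $\beta=G/3$. Then $\rho\le2\gamma$, so $A=0$ on $B$ and condition (ii) holds with $N=0$. The bound is $c\min\{G/\sqrt T,\,G/(\rho T)\}$.
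\item Take $n=4T$ and $\beta=\min\{G/3,\,\sigma/(6\rho)\}$. By \eqref{eq:sizes}, $\|A\|_2\le\sigma/2$ on $B$, so condition (ii) holds with $N=\sigma$. The bound is $c\min\{G/\sqrt T,\,\sigma/(\rho\sqrt T)\}$.
\end{itemize}
The games of part (b) are locally regular too, with $N=0$. The largest of these three bounds proves (a). \qed

\subsection{Proof of Proposition~\ref{prop:nec}}
\paragraph{Part (a).}
Let $n=T+1$. The domain is the convex hull of the points $(4\gamma\sum_\ell\be_{i_\ell},\,\be_{\mathbf i})\in\reals^d\times\reals^{m^n}$, over all possible tuples $\mathbf i=(i_1,\dots,i_n)$. It does not depend on the hidden tuple, and the first block $u$ of any of its points lies in $S$. Let $x^*$ be the vertex of the hidden tuple, and let $f=G\max\{f_0,0\}$. A feasible point within distance $1/2$ of $x^*$ puts weight at least $1/2$ on that vertex. It therefore has $U_\ell\ge2\gamma$ for all $\ell$, and $F=0$ there. As in Theorem~\ref{thm:lower}(b), the output is blind with probability at least $3/4$, and then $f\ge G\gamma/4$.

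\paragraph{Part (b).}
Let $n=4T$. On $S^2$, with variables $(u,y)$, take
\[
f=\frac G{2\gamma n}\sum_{\ell=1}^n(\gamma-U_\ell)_+^2 .
\]
Its gradient is Lipschitz with constant $G/(\gamma n)=2G/\sqrt T$. If $Y>1/2$, the oracle returns $\nabla f$. Otherwise it returns $-(G/\gamma)(\gamma-U_\ell)_+\be_{i_\ell}$ for a uniform $\ell$. Each call draws such an $\ell$ and discloses $i_\ell$. This oracle is unbiased, bounded by $G$ on the domain, and exact on $B$. At most $n/4$ indices are disclosed. By Lemma~\ref{lem:blind}, the output has $f\ge G\gamma/16$ with probability at least $3/4$. \qed

\section{Proof of Lemma~\ref{lem:regret}}\label{app:reg}
Let $e_t=\|g_t-g_{t-1}\|_*$ and $\Psi_t(x)=\sum_{s=1}^{t-1}g_s\cdot(x-x_s)+\frac{V_{t-1}}D\R(x)$, so that $\Psi_1=0$. The point $x_t$ minimizes $\Psi_t(x)+g_{t-1}\cdot x$. Since $\R\ge0$ and $V_t\ge V_{t-1}$, inequality \eqref{eq:sc} gives, for all $x\in\K$,
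\[
\Psi_{t+1}(x)\ge\Psi_t(x)+g_t\cdot(x-x_t)\ge\Psi_t(x_t)-e_t\|x-x_t\|+\frac{V_{t-1}}{2D}\|x-x_t\|^2 .
\]
Let $y$ attain the maximum in the regret. Put $\delta_t=\|x_t-x_{t-1}\|$ for $t\le T$, and $\delta_{T+1}=\|y-x_T\|$. Use the inequality with $x=x_{t+1}$ for $t<T$ and with $x=y$ for $t=T$. Summing gives
\[
\regret\le DV_T+\sum_{t=1}^T\Big(e_t\delta_{t+1}-\frac{V_{t-1}}{2D}\delta_{t+1}^2\Big).
\]
Since $\delta_t^2\le8D^2$, replacing $V_{t-1}$ by $V_t$ in this sum costs at most $4DV_T$. Moreover, with $0/0=0$,
\[
e_t\delta_{t+1}-\frac{V_t}{4D}\delta_{t+1}^2\le\frac{De_t^2}{V_t}\le2D(V_t-V_{t-1}),
\qquad
\sum_{t=1}^TV_t\delta_{t+1}^2\ge\sum_{t=1}^TV_{t-1}\delta_t^2\ge\sum_{t=1}^TV_t\delta_t^2-8D^2V_T .
\]
Together these yield
\[
\regret\le9DV_T-\frac1{4D}\sum_{t=1}^TV_t\delta_t^2 .
\]
As in \citet{bl19}, we split time where the step-size falls below order $1/L$. Let $t_*$ be the last index in $\{0,\dots,T\}$ with $V_{t_*}\le3LD$. Put $a=(\sum_{t=t_*+1}^T\delta_t^2)^{1/2}$ and $b=(\sum_{t=1}^T(e_t-L\delta_t)_+^2)^{1/2}$. The triangle inequality gives $V_T\le3LD+La+b$, and therefore
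\[
\regret\le27LD^2+9LDa-\tfrac34La^2+9Db\le54LD^2+9Db .
\]
This is the claimed bound. \qed

\end{document}
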